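# On the evaluation complexity of accurate feasibility in general constrained nonlinear optimization using second- and higher-order methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing a smooth function subject to nonconvex equality constraints over a closed convex set $\mathcal F$, without any constraint qualification. Cartis, Gould, and Toint showed that a scaled KKT point, or an infeasible critical point, can be found with primal accuracy $\epsilon_p$ and dual accuracy $\epsilon_d$ in $O(\epsilon_p^{-1/2}\epsilon_d^{-3/2})$ evaluations. We prove that $O(\epsilon_d^{-3/2}\log^a(2/\epsilon_d)+\log\log(4/\epsilon_p))$ evaluations suffice when $\mathcal F$ is semialgebraic, which covers general inequality constraints through slack variables. We assume bounded first derivatives, Lipschitz continuous first and second derivatives, and an objective that is bounded near the feasible set. The exponent $a$ and the implied constant depend on $\mathcal F$ and on the problem's dimensions, and arithmetic is not counted. For $\epsilon_p\le\epsilon_d^{3/2}$, the bound is optimal up to the factor $\log^a$, even for randomized methods in four variables, provided an infeasible output may not be less feasible than the starting point. For arbitrary closed convex $\mathcal F$ we obtain the dimension-free bound $O(\epsilon_d^{-5/3}+\log\log(4/\epsilon_p))$. All results extend to derivatives of any order $p\ge2$.

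**Key words.** evaluation complexity, constrained nonlinear optimization, least-squares problems, high-order models, quantitative Sard theorem

**AMS subject classifications.** 68Q25, 90C60, 90C30, 90C26, 14P10

## 1. Introduction

The evaluation complexity of smooth unconstrained minimization is well understood. A gradient of norm at most $\epsilon$ is obtained in $O(\epsilon^{-3/2})$ evaluations by cubic regularization (Nesterov and Polyak (2006)), and in $O(\epsilon^{-(p+1)/p})$ evaluations when $p$ derivatives are available (Birgin et al. (2017)). Carmon et al. (2020) proved these orders optimal in high dimension.

With nonconvex constraints, a second tolerance $\epsilon_p$ measures feasibility, and the known bounds pay a power of it. Cartis, Gould, and Toint (2015, Theorem 3.5) proved the bound $O(\epsilon_p^{-1/2}\epsilon_d^{-3/2})$ when $\epsilon_d\le\epsilon_p^{1/3}$. The same authors (2019) removed this restriction and obtained $O(\epsilon_p^{-1/p}\epsilon_d^{-(p+1)/p})$ for methods of order $p$. Related two-phase methods were analyzed by Birgin et al. (2016) and by Curtis, Robinson, and Samadi (2018).

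Other bounds need more structure. Martínez (2017) keeps the constraints in the subproblems and does not count their evaluation. Hinder and Ye (2024) need $O(\epsilon^{-7/4})$ iterations for inequality constraints with a strictly feasible start. Dimou and O'Neill (2026) reach first-order criticality in $O(\max[\epsilon_d^{-3/2},\epsilon_p^{-1}])$ iterations for equality constraints with linearly independent gradients. This raises the question of whether a power of $\epsilon_p$ must be paid for a general, possibly degenerate, problem.

We show that it need not be. Consider

$$\min_{x\in\mathcal F} f(x)\quad\text{subject to}\quad c(x)=0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$, $c:\mathbb R^n\to\mathbb R^m$ has Jacobian $J$, and $\mathcal F$ is closed and convex. Criticality is measured by

$$\chi(x,g)=\max_{d\in\mathcal D(x)}-\langle g,d\rangle,\qquad \mathcal D(x)=\{d\mid x+d\in\mathcal F,\ \|d\|\le1\}.$$

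Given $x_0\in\mathcal F$ and $\epsilon_p,\epsilon_d\in(0,1)$, we seek $x\in\mathcal F$ such that either

$$\|c(x)\|\le\epsilon_p\quad\text{and}\quad \chi\big(x,\nabla f(x)+J(x)^Ty\big)\le\epsilon_d\|(1,y)\|\ \text{ for some } y\in\mathbb R^m, \tag{1.2}$$

or

$$\epsilon_p<\|c(x)\|\le\|c(x_0)\|\quad\text{and}\quad \chi\big(x,J(x)^Tc(x)/\|c(x)\|\big)\le\epsilon_d. \tag{1.3}$$

Up to a fixed factor in $\epsilon_p$, these conditions imply the two alternatives of Cartis, Gould, and Toint (2015). (Their display (3.30) bounds $\chi$ by $\epsilon_p$, but the lemmas from which it is derived give $\epsilon_d$.) An *evaluation* returns $f$, $c$, and their derivatives up to order $p\ge2$ at one point.

Our main result, Theorem 3.7, is that (1.2) or (1.3) can be achieved in

$$O\Big(\epsilon_d^{-\frac{p+1}{p}}\log^a\frac2{\epsilon_d}+\log\log\frac4{\epsilon_p}\Big) \tag{1.4}$$

evaluations. It holds under the smoothness and boundedness assumptions of section 2.1 when $\mathcal F$ is semialgebraic, as boxes, polyhedra, and semidefinite cones are. The constants, including $a$, depend on $n$, $m$, $p$, and $\mathcal F$. Theorem 4.1 shows that only the factor $\log^a$ can be improved when $\epsilon_p\le\epsilon_d^{(p+1)/p}$. Theorem 3.8 is a complementary dimension-free bound for every closed convex $\mathcal F$. For $p=2$ the orders compare as follows.

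| Tolerances | Cartis, Gould, and Toint (2015, 2019) | Theorem 3.8 | Theorem 3.7 |
|---|---|---|---|
| $\epsilon_p=\epsilon_d^{3/2}$ | $\epsilon_d^{-9/4}$ | $\epsilon_d^{-3/2}$ | $\epsilon_d^{-3/2}\log^a(2/\epsilon_d)$ |
| $\epsilon_p=\epsilon_d^{3}$ | $\epsilon_d^{-3}$ | $\epsilon_d^{-5/3}$ | $\epsilon_d^{-3/2}\log^a(2/\epsilon_d)$ |
| $\epsilon_p=e^{-1/\epsilon_d}$ | exponential | $\epsilon_d^{-5/3}$ | $\epsilon_d^{-3/2}\log^a(2/\epsilon_d)$ |

We retain the two phases and the decreasing objective targets of Cartis, Gould, and Toint, but change what each phase does.

- Phase 1 minimizes the constraint violation by regularizing the norm of a Taylor model of $c$.
- Phase 2 lowers the target by a multiple of $\epsilon_d^{(p+1)/p}$, however small $\epsilon_p$ is. It then searches for a nearly feasible point that meets the target. Because Taylor models are polynomials, the search can be confined to a bounded number of hyperplanes and small boxes, and applied recursively to these. If it fails, bisection turns the failure into an approximate critical point.

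The geometric tool is a variant of the quantitative Sard theorem of Yomdin (1983). Recursion on slices and critical values is reminiscent of the roadmap algorithm of Canny (1988). Exploiting a fixed dimension to find stationary points goes back to Vavasis (1993); see also Bubeck and Mikulincer (2020).

Section 2 treats the least-squares problem of Phase 1, section 3 the general problem, and section 4 the lower bound. Section 5 gives conclusions and perspectives.

## 2. An algorithm for constrained nonlinear least-squares problems

### 2.1. Assumptions and criticality measures

Write $\Phi=(f,c)$. Norms are Euclidean, or induced by the Euclidean norm, unless marked otherwise. We denote by $B(z,r)$ the closed ball and by $\mathcal N_Q(x)$ the normal cone to a convex set $Q$ at $x$.

**AS1** $\mathcal F$ is nonempty, closed, and convex.

**AS2** $\Phi$ is $p\ge2$ times continuously differentiable on an open set containing $\mathcal F$. For some $L\ge1$, we have $\|\Phi'\|\le L$ on $\mathcal F$, and both $\Phi'$ and $\Phi^{(p)}$ are $L$-Lipschitz on $\mathcal F$.

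**AS3** There are $\alpha>0$, $f_{\rm low}$, and $f_{\rm up}$ such that $f_{\rm low}\le f(x)\le f_{\rm up}$ whenever $x\in\mathcal F$ and $\|c(x)\|\le\alpha$.

In contrast with Cartis, Gould, and Toint (2015), we do not assume that the iterates remain bounded. On the other hand, we use exact derivatives and state the Lipschitz conditions on all of $\mathcal F$. We increase $L$ if necessary so that $L\ge1/\alpha$, and we set

$$\epsilon=\epsilon_d/8 .$$

Let $T_z=(T^f_z,T^c_z)$ be the Taylor polynomial of degree $p$ of $\Phi$ at $z$. For $x,z\in\mathcal F$,

$$\|\Phi(x)-T_z(x)\|\le L\|x-z\|^{p+1},\qquad \|\Phi'(x)-T_z'(x)\|\le L\|x-z\|^p. \tag{2.1}$$

Define the Fritz John measure

$$\omega(x)=\min_{v\in V}\chi\big(x,\Phi'(x)^Tv\big),\qquad V=\{v=(\lambda,y)\mid\lambda\ge0,\ \|v\|=1\},$$

and let $\omega_z$ be the same quantity with $T_z'$ in place of $\Phi'$.

**Lemma 2.1.** *Suppose that AS1 and AS2 hold, and let $x,z\in\mathcal F$.*

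*(a) $\chi(x,\cdot)$ is 1-Lipschitz, and $\chi(x,g)\le\|g+\nu\|$ for all $\nu\in\mathcal N_{\mathcal F}(x)$.*

*(b) $\omega$ is $3L$-Lipschitz on $\mathcal F$, and $|\omega(x)-\omega_z(x)|\le L\|x-z\|^p$.*

*(c) If $\|c(x)\|\le\epsilon_p$ and $\omega(x)<\epsilon_d$, then (1.2) holds.*

*Proof.* Part (a) holds because $\|d\|\le1$ and $\langle\nu,d\rangle\le0$ for $d\in\mathcal D(x)$.

For (b), let $x'=x+s\in\mathcal F$ and $d\in\mathcal D(x')$. By convexity, $(s+d)/(1+\|s\|)\in\mathcal D(x)$. Hence

$$-\langle g,d\rangle\le(1+\|s\|)\chi(x,g)+\langle g,s\rangle\le\chi(x,g)+2\|g\|\,\|s\|.$$

Together with (a), AS2, and (2.1), this gives (b).

For (c), continuity provides $(\lambda,y)\in V$ with $\lambda>0$ and $\chi(x,\lambda\nabla f(x)+J(x)^Ty)<\epsilon_d$. Divide by $\lambda$. $\square$

### 2.2. Regularizing the norm of the residual's model

Taylor models placed inside the norm have been used for least squares by, among others, Nabou and Necoara (2025). We add a linear regularization term, which bounds each step by the decrease it achieves.

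> **Algorithm 2.1: Minimizing $\|c\|$ over $\mathcal F$**
>
> A threshold $\eta\in(0,1)$ is given. Set $z_0=x_0$. For $k=0,1,\dots$:
>
> **Step 1.** Stop if $\|c(z_k)\|\le\eta$ or if $\chi(z_k,J(z_k)^Tc(z_k)/\|c(z_k)\|)\le3\epsilon$.
>
> **Step 2.** Let $z_{k+1}$ minimize $\|T^c_{z_k}(x)\|+\epsilon\|x-z_k\|+L\|x-z_k\|^{p+1}$ over $x\in\mathcal F$.

**Theorem 2.2.** *Suppose that AS1 and AS2 hold. Then $\|c(z_k)\|$ is nonincreasing, and Algorithm 2.1 stops after $O(\epsilon^{-(p+1)/p}+\log\log(4/\eta))$ evaluations. The constant depends only on $p$, $L$, and $\|c(x_0)\|$.*

*Proof.* Let $\rho_k=\|c(z_k)\|$ and $s_k=\|z_{k+1}-z_k\|$. Comparing $z_{k+1}$ with $z_k$ in Step 2 and using (2.1) gives

$$\rho_k-\rho_{k+1}\ge\epsilon s_k. \tag{2.2}$$

Suppose that the algorithm does not stop at $z_{k+1}$. We claim that

$$\text{(i)}\ \ (p+2)Ls_k^p\ge\epsilon\qquad\text{or}\qquad\text{(ii)}\ \ \epsilon\rho_{k+1}\le2L^2s_k^{p+1}.$$

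If $T^c_{z_k}(z_{k+1})=0$, then (ii) follows from (2.1). Otherwise let $u$ be the unit vector along $T^c_{z_k}(z_{k+1})$. Optimality in Step 2 and Lemma 2.1(a) give

$$\chi\big(z_{k+1},(T^c_{z_k})'(z_{k+1})^Tu\big)\le\epsilon+(p+1)Ls_k^p.$$

By (2.1), $\|u-c(z_{k+1})/\rho_{k+1}\|\le2Ls_k^{p+1}/\rho_{k+1}$. Since the test in Step 1 fails at $z_{k+1}$,

$$3\epsilon<\epsilon+(p+2)Ls_k^p+2L^2s_k^{p+1}/\rho_{k+1},$$

which proves the claim.

By (2.2), there are $O(\epsilon^{-(p+1)/p})$ iterations of type (i). Put $A=2L^2\epsilon^{-(p+2)}$ and $w_k=A^{1/p}\rho_k\ge\rho_k$. At an iteration of type (ii), (2.2) yields

$$w_{k+1}\le(w_k-w_{k+1})^{p+1}.$$

Hence at most $1+2^{jp/(p+1)}$ such iterations have $w_{k+1}\in[2^j,2^{j+1})$. Summing over $-1\le j\le\log_2w_0$ gives

$$O\big(1+w_0^{p/(p+1)}\big)=O\big(\epsilon^{-(p+2)/(p+1)}\big)=O\big(\epsilon^{-(p+1)/p}\big).$$

Once $w_k<\frac12$, each iteration of type (ii) has $w_{k+1}\le w_k^2$, so only $O(\log\log(4/\eta))$ more can occur. $\square$

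This replaces the term $\epsilon_p^{-1/2}$ in Theorem 2.2 of Cartis, Gould, and Toint (2015) by a double logarithm.

## 3. The general nonlinear optimization problem

### 3.1. Entering and leaving Phase 2

*Phase 1 with threshold $\eta\le\epsilon_p$* runs Algorithm 2.1 and calls its output $x_1$. If $\|c(x_1)\|>\epsilon_p$, then (1.3) holds and we stop. If $\|c(x_1)\|\le\epsilon_p$ and $\omega(x_1)\le6\epsilon$, then (1.2) holds and we stop. The second test in Step 1 implies $\omega(x_1)\le3\epsilon$, so in the remaining case

$$\|c(x_1)\|\le\eta\quad\text{and}\quad\omega(x_1)>6\epsilon. \tag{3.1}$$

Phase 2 seeks a point that is nearly critical, but still regular enough for Newton's method. Call $x\in\mathcal F$ *terminal* if

$$\|c(x)\|\le\frac{\epsilon^2}{6L}\quad\text{and}\quad2\epsilon\le\omega(x)\le6\epsilon.$$

**Lemma 3.1.** *Suppose that AS1 and AS2 hold. From a terminal point, (1.2) can be achieved in $O(\log\log(4/\epsilon_p))$ evaluations.*

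*Proof.* We use Newton's method in the manner of Robinson (1972). Let $x$ be terminal, and let $u\in\mathcal F\cap B(x,\epsilon/(3L))$ satisfy $\|c(u)\|\le\|c(x)\|$. Lemma 2.1(b) gives $\epsilon\le\omega(u)\le7\epsilon$.

The compact convex set $-J(u)\mathcal D(u)$ has support function $\chi(u,J(u)^Ty)\ge\epsilon\|y\|$, so it contains $B(0,\epsilon)$. Thus there is $s\in(\|c(u)\|/\epsilon)\mathcal D(u)$ with $J(u)s=-c(u)$. Then $u+s\in\mathcal F$ and

$$\|c(u+s)\|\le\frac{L\|c(u)\|^2}{2\epsilon^2}.$$

Iterate from $u=x$. The quantity $L\|c(u)\|/(2\epsilon^2)$ bounds $\|c(u)\|$ from above, starts at or below $1/12$, and is replaced by at most its square at each step. The total displacement is at most $2\|c(x)\|/\epsilon\le\epsilon/(3L)$, so the argument applies to every iterate. Lemma 2.1(c) completes the proof. $\square$

For a target $t\in\mathbb R$, define

$$h_t(x)=\big\|\big(\max[f(x)-t,0],\,c(x)\big)\big\|,$$

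and let $h_{t,z}$ be the same function with $T_z$ in place of $\Phi$. The function $h_t(x)$ is $L$-Lipschitz in $x\in\mathcal F$ and 1-Lipschitz in $t$, and $|h_t(x)-h_{t,z}(x)|\le L\|x-z\|^{p+1}$. Where $h_t(x)>0$,

$$\nabla h_t(x)=\Phi'(x)^Tv\quad\text{for some } v=(\lambda,y)\in V\text{ with }\lambda(f(x)-t)\ge0. \tag{3.2}$$

The analogous statement holds for $h_{t,z}$.

### 3.2. Regular cells

In sections 3.2–3.4 we assume AS1–AS3 and the following.

**AS4** $\mathcal F$ is semialgebraic.

Let $\Delta\in(0,\epsilon/(3L)]$ be a resolution, to be fixed in (3.7), and put $\tau=L\Delta^{p+1}$. Since $p\ge2$,

$$L\Delta^p\le\epsilon,\qquad \tau/L\le\Delta,\qquad 4\tau\le\frac{\epsilon^2}{6L}\le\alpha. \tag{3.3}$$

Moreover, $\omega$ changes by at most $\epsilon$ over a distance $\Delta$.

A *cell* is either $\mathcal F$ or a nonempty intersection of $\mathcal F$ with a compact, possibly degenerate, axis-parallel box. A pair $(x,v)\in\mathcal F\times V$, with $v=(\lambda,y)$, is *$t$-relevant* if

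$$h_t(x)\le5\tau,\qquad\omega(x)\ge\epsilon,\qquad\lambda(f(x)-t)\ge0.$$

A cell $Q$ is *$(t,\mu)$-regular* if

$$\|\Phi'(x)^Tv+\nu\|\ge\mu\quad\text{for every $t$-relevant pair with } x\in Q\text{ and every }\nu\in\mathcal N_Q(x).$$

By Lemma 2.1(a), $\mathcal F$ is $(t,\epsilon)$-regular for every $t$. This is not a constraint qualification, because points where $\omega$ is small are not relevant.

We use the following standard facts (van den Dries (1998, Chapters 2, 3, 6, and 7)). Let the sets $W_\pi(s)\subseteq\mathbb R^n$, for $s\in\mathbb R$, be defined by a fixed first-order formula over the ordered field of reals, with parameter vector $\pi$. Put $\Sigma_\pi=\{s\mid W_\pi(s)\ne\emptyset\}$.

- There is a selection $x_\pi(s)\in W_\pi(s)$, for $s\in\Sigma_\pi$, that is semialgebraic in $(\pi,s)$.
- Given finitely many real functions that are semialgebraic in $(\pi,s)$, there is an integer $N_0$, independent of $\pi$, such that $\Sigma_\pi$ is a union of at most $N_0$ points and open intervals. On each of these intervals the functions are $C^1$ and monotone in $s$.

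The next lemma says that a regular cell can be cut at most levels without losing much regularity. We write $[x]_i$ for the $i$th coordinate of $x$, and count points as intervals.

**Lemma 3.2.** *There is an integer $N\ge2$, depending only on $n$, $m$, $p$, and $\mathcal F$, with the following property. Let $Q$ be a cell, and let*

$$z\in Q,\qquad r\ge\Delta,\qquad\mu>0,\qquad t_0\in\mathbb R,\qquad Lr^p/\mu\le\delta\le\tfrac12.$$

*Let $\varphi(x)$ be either a coordinate $[x]_i$ or $\|x-z\|_\infty$. One evaluation at $z$ determines a set $\Sigma\subset\mathbb R$, made of at most $N$ intervals of total length at most $N\delta r$, such that*

$$\|\Phi'(x)^Tv+\nu+\beta\xi\|\ge\delta\mu\quad\text{for all }\nu\in\mathcal N_Q(x),\ \xi\in\partial\varphi(x),\ \beta\in\mathbb R. \tag{3.4}$$

*Here $t$ is any target with $|t-t_0|\le Lr^{p+1}$ for which $Q$ is $(t,\mu)$-regular, and $(x,v)$ is any $t$-relevant pair with $x\in Q\cap B(z,r)$ and $\varphi(x)\notin\Sigma$.*

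*Proof.* Write $T=T_z$ and $\theta=7Lr^{p+1}\le7\delta\mu r$. Let $W(s)$ be the set of $x\in Q\cap B(z,r)$ with $\varphi(x)=s$ for which there exist $v=(\lambda,y)\in V$, $\nu\in\mathcal N_Q(x)$, $\xi\in\partial\varphi(x)$, and $\beta\in\mathbb R$ satisfying

$$\|T'(x)^Tv+\nu+\beta\xi\|\le2\delta\mu,\qquad|\beta|\ge\mu/2, \tag{3.5}$$

$$\|T^c(x)\|\le\theta,\qquad\text{and}\qquad\lambda=0\ \text{ or }\ |T^f(x)-t_0|\le\theta. \tag{3.6}$$

Put $\Sigma=\{s\mid W(s)\ne\emptyset\}$.

Suppose that (3.4) fails at a $t$-relevant pair with $x\in Q\cap B(z,r)$. Regularity of $Q$ and $\|\xi\|\le1$ give $|\beta|\ge\mu-\delta\mu\ge\mu/2$. The first part of (3.5) follows from (2.1) and $Lr^p\le\delta\mu$. Relevance gives $\|c(x)\|\le5\tau$, and also $0\le f(x)-t\le5\tau$ if $\lambda>0$. Since $\tau\le Lr^{p+1}$, (3.6) follows from (2.1). Hence $\varphi(x)\in\Sigma$, as required.

It remains to bound $\Sigma$. The sets $W(s)$ are described by one of finitely many first-order formulas. Their parameters are the coefficients of $T$, the bounds of the box, and $z,r,\mu,t_0,\delta,\theta$. Choose a semialgebraic selection $x(s)\in W(s)$, and let $\psi(s)$ be the projection of $T^f(x(s))-t_0$ onto $[-2\theta,2\theta]$. Split $\Sigma$ into at most $N_0$ points and open intervals, on each of which $\psi$ and all components of $x(s)$ and $T^c(x(s))$ are $C^1$ and monotone.

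Fix $s$ in one such open interval $I$, and take $v,\nu,\xi,\beta$ as in (3.5)–(3.6). The function $s'\mapsto\langle\nu,x(s')\rangle$ is maximal at $s$, so $\langle\nu,\dot x(s)\rangle=0$. The function

$$s'\mapsto s'-\langle\xi,x(s')\rangle=\varphi(x(s'))-\langle\xi,x(s')\rangle$$

is minimal at $s$, so $\langle\xi,\dot x(s)\rangle=1$. If $\lambda>0$, then $\psi=T^f(x(\cdot))-t_0$ near $s$. Taking the inner product of the vector in (3.5) with $\dot x(s)$ therefore gives

$$\frac\mu2\le|\beta|\le2\delta\mu\sum_{i=1}^n\big|[\dot x(s)]_i\big|+|\dot\psi(s)|+\sum_{j=1}^m\Big|\frac{d}{ds}\big[T^c(x(s))\big]_j\Big|.$$

Integrate over $I$. By monotonicity,

$$\tfrac12\mu|I|\le4n\delta\mu r+4\theta+2m\theta,$$

so $|I|\le(8n+28m+56)\delta r$. Take $N=(8n+28m+56)N_0$. $\square$

We now fix the constants

$$M=8\sqrt n\,N,\qquad q_0=M^{-2(p+1)},\qquad R=\Big(\frac{q_0^{2^n}\epsilon}{ML}\Big)^{1/p},\qquad\Delta=\min\Big[\frac R2,\frac\epsilon{3L}\Big], \tag{3.7}$$

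and write $\Lambda=\log(1/\Delta)=O(\log(2/\epsilon_d))$.

**Lemma 3.3.** *Let $Q$, $z$, $r$, $\mu$, and $t_0$ be as in Lemma 3.2. The regularity conclusions below hold for every $t$ with $|t-t_0|\le Lr^{p+1}$ for which $Q$ is $(t,\mu)$-regular.*

*(a) Suppose that $Lr^p\le\mu/M$. One evaluation at $z$ determines a $(t,\mu/M)$-regular cell $Q'\subseteq Q$, of diameter at most $r$, that contains every $x\in Q$ with $\|x-z\|_\infty\le r/(4\sqrt n)$.*

*(b) Suppose that $Q$ has diameter at most $r$, and let $\Sigma$ be given by Lemma 3.2 for $\varphi=[\cdot]_i$ and some admissible $\delta$. If $s\notin\Sigma$ lies strictly between the minimum and the maximum of $[x]_i$ on $Q$, then $\{x\in Q\mid[x]_i=s\}$ is a $(t,\delta\mu)$-regular cell of dimension $\dim Q-1$.*

*Proof.* (a) Apply Lemma 3.2 with $\varphi=\|\cdot-z\|_\infty$ and $\delta=1/M$. The length of $\Sigma$ is at most $r/(8\sqrt n)$, so we may choose $s\in[r/(4\sqrt n),r/(2\sqrt n)]$ outside $\Sigma$. Put $Q'=\{x\in Q\mid\varphi(x)\le s\}$.

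Since $z\in Q$ is interior to the cube $\{\varphi\le s\}$, the sum rule for normal cones applies (Rockafellar (1970, Corollary 23.8.1)). Thus $\mathcal N_{Q'}(x)=\mathcal N_Q(x)$ if $\varphi(x)<s$, and $\mathcal N_{Q'}(x)=\mathcal N_Q(x)+\mathbb R_+\partial\varphi(x)$ if $\varphi(x)=s$. Use the regularity of $Q$ in the first case and (3.4) in the second.

(b) The hyperplane meets the relative interior of $Q$ and does not contain $Q$. The slice therefore has dimension $\dim Q-1$ and normal cone $\mathcal N_Q(x)+\mathbb Re_i$, where $e_i$ is the $i$th coordinate vector. Apply (3.4). $\square$

### 3.3. A recursive search

Fix a target $t$. A *node* is a triple $(Q,r,\mu)$ in which $Q$ is a $(t,\mu)$-regular cell of diameter at most $r$, with $r\ge\Delta$ and $0<\mu\le1$. It is a *leaf* if $r=\Delta$. Every other node is required to satisfy

$$q\stackrel{\rm def}{=}Lr^p/\mu\le q_0^{2^{\dim Q}}. \tag{3.8}$$

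Such a node has $r\le1$ and $q\ge\Delta^p$.

Given a node that is not a leaf, put $\delta=\sqrt q$ and evaluate at some $z\in Q$. For each coordinate $i$, let $\Sigma_i$ be given by Lemma 3.2 with $t_0=t$. Let $[s_i^{\min},s_i^{\max}]$ be the range of $[x]_i$ on $Q$.

The open $\delta r$-neighborhood of $\Sigma_i\cup\{s_i^{\min},s_i^{\max}\}$ is a union of at most $N+2$ *bad intervals*, each of length at most $(N+2)\delta r\le2N\delta r$. The rest of $[s_i^{\min},s_i^{\max}]$ consists of at most $N+1$ compact *good intervals*. The node has two kinds of children.

- **Slice children.** For each $i$ and each level $s$ in a good interval, the child is $(\{x\in Q\mid[x]_i=s\},\,r,\,\delta\mu)$.
- **Zoom children.** Let $P$ be a product of $n$ bad intervals, one for each coordinate, that meets $Q$. Choose a point of $P\cap Q$ and put $r'=\max[\Delta,M\delta r]$. Apply Lemma 3.3(a) at this point with radius $r'$ to obtain $Q'$. The child is $(Q',r',\mu/M)$.

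Lemma 3.3(a) does apply here. Indeed, $M\delta\le M^{-p}<1$ gives $r'\le r$, and hence $Lr'^{\,p}\le q\mu\le\mu/M$. Since $2N\delta r\le r'/(4\sqrt n)$, we also have

$$P\cap Q\subseteq Q'. \tag{3.9}$$

We call $x\in\mathcal F$ a *hit* (for $t$) if $h_t(x)\le4\tau$ and $\omega(x)>6\epsilon$. A hit with $h_t(x)\le2\tau$ is a *witness*.

We adopt the following convention. Whenever a point with $h_t\le4\tau$ and $\omega\ge2\epsilon$ is produced, we evaluate there. If $\omega\le6\epsilon$, the point is terminal by (3.3), and Phase 2 ends at once. Otherwise it is a hit. All free choices are made by a fixed rule.

> **Algorithm 3.1: Search at a node $(Q,r,\mu)$**
>
> **At a leaf.** Evaluate at some $z\in Q$. If some $u\in Q$ satisfies $h_{t,z}(u)\le3\tau$ and $\omega_z(u)\ge3\epsilon$, return it. Otherwise fail.
>
> **At any other node.** Search every zoom child, and one slice child for each good interval of each coordinate. Return a point returned by one of these searches. Fail if they all fail.

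By (2.1), (3.3), and Lemma 2.1(b), a returned point has $h_t\le4\tau$ and $\omega\ge2\epsilon$. It is therefore terminal or a hit in $Q$. The same estimates show that

$$\text{the search cannot fail at a leaf that contains a witness.} \tag{3.10}$$

**Lemma 3.4.** *Children of nodes are nodes. Any chain of successive children has at most $n$ slice steps, and at most $n+1+\log_{3/2}(2^np\Lambda)$ steps in all. Algorithm 3.1 uses $O(\Lambda^a)$ evaluations, where $a$ depends only on $n$, $m$, $p$, and $\mathcal F$.*

*Proof.* Regularity of the children follows from Lemma 3.3. A slice child has $q'=\sqrt q$ and one dimension less, so (3.8) is preserved. A zoom child that is not a leaf has

$$q'=M^{p+1}q^{1+p/2}\le M^{p+1}q^2\le q^{3/2},$$

and its dimension is no larger, so (3.8) is again preserved.

Along a chain there are at most $n$ slice steps, and each halves $\log(1/q)$. Each zoom step that does not end at a leaf multiplies $\log(1/q)$ by at least $3/2$. At every node other than a leaf, $1\le\log(1/q)\le p\Lambda$. The number $k$ of such zoom steps thus satisfies $(3/2)^k2^{-n}\le p\Lambda$, which bounds the length of the chain.

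The search visits at most $b=n(N+1)+(N+2)^n$ children of each node, and spends at most $b+2$ evaluations at the node itself. The result follows with $a=\log b/\log(3/2)$. $\square$

The search may fail although $Q$ contains a witness. The next two lemmas show that such a failure leads to a terminal point.

**Lemma 3.5.** *Let $(Q,r,\mu)$ be a node that is not a leaf. Suppose that $x\in Q$ satisfies $h_t(x)\le5\tau$ and $\omega(x)\ge5\epsilon$. Then two evaluations produce a terminal point or a witness in $Q$.*

*Proof.* We use the perturbation argument of Ekeland (1974). Let $u_*$ minimize $h_t+\frac\mu2\|\cdot-x\|$ over $Q$. Then $h_t(u_*)\le5\tau$ and

$$\|u_*-x\|\le10\tau/\mu\le10q\Delta\le\Delta,$$

so $\omega(u_*)\ge4\epsilon$. If $h_t(u_*)>0$, then (3.2) and optimality give a $t$-relevant pair $(u_*,v)$ and $\nu\in\mathcal N_Q(u_*)$ with $\|\Phi'(u_*)^Tv+\nu\|\le\mu/2$. This contradicts regularity, so $h_t(u_*)=0$.

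Now evaluate at $x$, and let $u$ minimize $h_{t,x}$ over $Q\cap B(x,\Delta)$. Then $h_{t,x}(u)\le h_{t,x}(u_*)\le\tau$. Hence $h_t(u)\le2\tau$ and $\omega(u)\ge4\epsilon$, so $u$ is terminal or a witness. $\square$

**Lemma 3.6.** *Suppose that Algorithm 3.1 fails at a node $(Q,r,\mu)$ and that a witness $x\in Q$ is known. Then a terminal point can be found in $O(\Lambda^{a+1})$ evaluations.*

*Proof.* By (3.10), the node is not a leaf. We show that, unless a terminal point is met, we can pass to a child at which the search fails and in which a witness is known.

Suppose first that every coordinate of $x$ lies in a bad interval. By (3.9), $x$ belongs to a zoom child, and the search failed at that child.

Otherwise some $[x]_i$ lies in a good interval $I$. We maintain two levels $s^+,s^-\in I$. A hit $x^+$ is known in the slice at $s^+$, and the search fails at the slice child at $s^-$. Initially $x^+=x$, and $s^-$ is the level that Algorithm 3.1 used in $I$.

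Search the slice child at the midpoint. The midpoint replaces $s^+$ if a hit is returned, and replaces $s^-$ if the search fails. Since $\delta\ge\Delta^{p/2}$ and $\tau/L=\Delta^{p+1}$, after $O(\Lambda)$ such searches we have $|s^+-s^-|\le\delta\tau/L$.

Choose $e\in Q$ with $[e]_i\in\{s_i^{\min},s_i^{\max}\}$ such that $s^-$ lies between $s^+$ and $[e]_i$. As $s^+$ is in a good interval, $|[e]_i-s^+|\ge\delta r$. The segment $[x^+,e]$ therefore meets the slice at $s^-$ in a point $x'$ with

$$\|x'-x^+\|\le r\,\frac{|s^+-s^-|}{\delta r}\le\frac\tau L\le\Delta.$$

It follows that $h_t(x')\le5\tau$ and $\omega(x')\ge5\epsilon$. Lemma 3.5, applied to the slice child at $s^-$, gives a terminal point or a witness in that child.

Repeat this construction. By Lemma 3.4 it cannot continue indefinitely, and by (3.10) it cannot reach a leaf. It must therefore meet a terminal point. At most $n$ bisections are performed, and each costs $O(\Lambda^{a+1})$ evaluations. $\square$

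### 3.4. The algorithm and its complexity

> **Algorithm 3.2: Long-step target following for (1.1)**
>
> **Phase 1.** Run Phase 1 with threshold $\eta=\min[\epsilon_p,\tau]$. If it does not stop with (1.2) or (1.3), set $t_1=f(x_1)$.
>
> **Phase 2.** For $k=1,2,\dots$, until a terminal point is met:
>
> (a) Set $t_{k+1}=t_k-LR^{p+1}$. Obtain a cell $Q_k$ from Lemma 3.3(a) with $Q=\mathcal F$, $z=x_k$, $r=R$, $\mu=\epsilon$, and $t_0=t_k$.
>
> (b) Search $(Q_k,R,\epsilon/M)$ for the target $t_{k+1}$. If a hit is returned, call it $x_{k+1}$ and start the next iteration.
>
> (c) Otherwise set $t^+=t_k$, $t^-=t_{k+1}$, and $x^+=x_k$. While $t^+-t^->\tau$, search the same triple for the target $t=(t^++t^-)/2$. If a hit is returned, call it $x^+$ and set $t^+=t$. If the search fails, set $t^-=t$.
>
> (d) For the target $t^-$, apply Lemma 3.5 to $x^+$, and then apply Lemma 3.6.
>
> **Final step.** Apply Lemma 3.1 to the terminal point.

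**Theorem 3.7.** *Suppose that AS1–AS4 hold, and let $\epsilon_p,\epsilon_d\in(0,1)$. Then Algorithm 3.2 finds $x\in\mathcal F$ satisfying (1.2) or (1.3) in at most*

$$\kappa_{\rm SA}\Big[\epsilon_d^{-\frac{p+1}p}\log^a\frac2{\epsilon_d}+\log\log\frac4{\epsilon_p}\Big]$$

*evaluations. The exponent $a$ depends only on $n$, $m$, $p$, and $\mathcal F$. The constant $\kappa_{\rm SA}$ depends in addition on $L$, $f_{\rm up}-f_{\rm low}$, and $\|c(x_0)\|$. If $\|c(x_0)\|\le\epsilon_p$, the output satisfies (1.2).*

*Proof.* By Theorem 2.2, Phase 1 costs $O(\epsilon_d^{-(p+1)/p}+\log\log(4/\epsilon_p))$ evaluations, since $\log\log(4/\tau)=O(1/\epsilon_d)$. If Phase 2 is entered, (3.1) shows that $x_1$ is a hit for $t_1$. By induction, each $x_k$ is a hit for $t_k$.

Recall that $\mathcal F$ is $(t,\epsilon)$-regular for all $t$. By Lemma 3.3(a) and (3.7), the triple $(Q_k,R,\epsilon/M)$ is a node for every $t\in[t_{k+1},t_k]$, with $q=q_0^{2^n}$. It is not a leaf, and $x_k\in Q_k$. All the searches are therefore well defined.

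By (3.3) and AS3,

$$f_{\rm low}\le f(x_k)\le t_k+4\tau\le f_{\rm up}-(k-1)LR^{p+1}+1.$$

Hence Phase 2 has at most

$$1+\frac{f_{\rm up}-f_{\rm low}+1}{LR^{p+1}}=O\big(\epsilon_d^{-(p+1)/p}\big)$$

iterations. In each of them, steps (a) and (b) cost $O(\Lambda^a)$ evaluations by Lemma 3.4.

Suppose that step (c) is reached. It performs $O(\Lambda)$ searches. If it meets no terminal point, then on exit the search fails for $t^-$, while $x^+\in Q_k$ satisfies

$$h_{t^-}(x^+)\le h_{t^+}(x^+)+\tau\le5\tau\quad\text{and}\quad\omega(x^+)>6\epsilon.$$

Lemmas 3.5 and 3.6 then produce a terminal point. Steps (c) and (d) are thus executed at most once, at a cost of $O(\Lambda^{a+1})=O(\epsilon_d^{-1}\Lambda^a)$ evaluations.

Lemma 3.1 accounts for the final step. The last assertion holds because (1.3) is impossible when $\|c(x_0)\|\le\epsilon_p$. $\square$

### 3.5. Arbitrary convex sets

Without AS4, one can still follow the targets on a Taylor model and refresh the model only on leaving a ball. Hamaguchi, Marumo, and Takeda (2026) reuse Taylor models in this way for problems with convex constraints.

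**Theorem 3.8.** *Suppose that AS1–AS3 hold, and let $\epsilon_p,\epsilon_d\in(0,1)$ with $\epsilon_p\le\alpha$. Then a point satisfying (1.2) or (1.3) can be found in at most*

$$\kappa_{\rm CVX}\Big[\epsilon_d^{-\frac{p+1}p}+\epsilon_d^{-1}\max[\epsilon_p,\epsilon_d^2]^{-\frac1{p+1}}+\log\log\frac4{\epsilon_p}\Big]$$

*evaluations, where $\kappa_{\rm CVX}$ depends only on $p$, $L$, $f_{\rm up}-f_{\rm low}$, and $\|c(x_0)\|$.*

*Proof.* Let $r$ be the largest number such that $Lr^p\le\epsilon/6$ and

$$\theta\stackrel{\rm def}{=}Lr^{p+1}\le\tfrac14\max[\epsilon_p,\epsilon^2/(6L)].$$

Then $\theta\le\min[\alpha,1]$. Run Phase 1 with threshold $\min[\epsilon_p,\theta]$. If (3.1) results, set $u=z=x_1$ and $t=f(x_1)$. We maintain

$$h_t(u)\le\theta,\qquad\omega(u)>3\epsilon,\qquad\|u-z\|\le r/2. \tag{3.11}$$

A step sets $t^+=t-\theta$ and lets $u^+$ minimize $h_{t^+,z}+\epsilon\|\cdot-u\|$ over $\mathcal F$. Since $h_{t^+,z}(u)\le3\theta$, we have $\|u^+-u\|\le3\theta/\epsilon\le r/2$ and $h_{t^+}(u^+)\le4\theta$.

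Suppose that $\omega_z(u^+)>4\epsilon$. Then $h_{t^+,z}(u^+)=0$, because otherwise optimality and the analogue of (3.2) would give $\omega_z(u^+)\le\epsilon$. Replace $(u,t)$ by $(u^+,t^+)$. If now $\|u-z\|>r/2$, set $z=u$ and evaluate there. This restores (3.11).

Suppose instead that $\omega_z(u^+)\le4\epsilon$, so that $\omega(u^+)\le5\epsilon$. If $4\theta\le\epsilon_p$, then $u^+$ satisfies (1.2). If not, then $4\theta\le\epsilon^2/(6L)$ and $\|u^+-u\|\le\epsilon/(8L)$, whence $\omega(u^+)\ge2\epsilon$. Thus $u^+$ is terminal, and Lemma 3.1 applies.

By AS3 and (3.11), the first case occurs at most $(f_{\rm up}-f_{\rm low}+1)/\theta$ times. The path followed by $u$ therefore has length at most $3(f_{\rm up}-f_{\rm low}+1)/\epsilon$. Each new evaluation requires a length $r/2$, so $O(1/(\epsilon r))$ evaluations are made. Add the costs given by Theorem 2.2 and Lemma 3.1. $\square$

For $p=2$, this bound is $O(\epsilon_d^{-3/2})$ when $\epsilon_p\ge\epsilon_d^{3/2}$, and it never exceeds $O(\epsilon_d^{-5/3}+\log\log(4/\epsilon_p))$.

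Neither theorem requires $L$ to be known. Let $E$ be the bracketed expression in the relevant bound. In round $j=1,2,\dots$, run the method with each guess $L=2^i$, $i\le j$. Abandon a run after $2^jE$ evaluations or when a step is undefined, and test any output directly. Success occurs by a round whose index is independent of the tolerances, so only the constant changes.

## 4. Sharpness of the bound

The lower bound of Carmon et al. (2020) needs a dimension that grows with the accuracy, so it does not settle the sharpness of Theorem 3.7. We give examples in a fixed dimension. The first hides a random walk, as in the lower bounds for local search of Aldous (1983), Aaronson (2006), and Zhang (2009). A comparison of two runs on partly shared inputs is also used, for unconstrained problems, in arXiv:2612.42959.

**Theorem 4.1.** *Let $p\ge2$. There are positive constants $L$, $\kappa$, and $\epsilon_0$, depending only on $p$, with the following property. Let $\epsilon_d\le\epsilon_0$ and $0<\epsilon_p\le\epsilon_d^{(p+1)/p}$. Consider the problems with $\mathcal F=\mathbb R^4$ and $m=1$ that satisfy AS2 with constant $L$, and have $|f|\le4$ and $|c(x_0)|\le1$. Suppose that a possibly randomized algorithm uses at most $E$ evaluations and achieves (1.2) or (1.3) with probability at least $\frac12$ on each of them. Then*

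$$E\ge\kappa\Big[\epsilon_d^{-\frac{p+1}p}+\log\log\frac4{\epsilon_p}\Big].$$

*Proof.* We use two random families of problems. By averaging, it is enough to treat deterministic algorithms that succeed with probability at least $\frac12$ over the family. We count the output as a further query, so that there are $E'=E+1$ queries. Below, $C$ denotes constants depending only on $p$.

*The first term.* Let $\sigma_1,\dots,\sigma_K$ be independent and uniform on $\{\pm1\}^3$. Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Fix a smooth nondecreasing function $\zeta$ with $\zeta(u)=u-2$ on $[0,4]$ and $\zeta$ constant on $[9,\infty)$. For $(s,w)\in\mathbb R\times\mathbb R^3$, put

$$\Gamma_\sigma(s)=\sum_{j=1}^K\psi(|s|-j+1)\,\sigma_j,\qquad\bar c(s,w)=\zeta\big(\|w-\Gamma_\sigma(s)\|^2\big).$$

Let $\bar f(s,w)$ be a smooth function of $s$ alone that equals $-2s$ on $[-K,K]$, is constant on each half-line $|s|\ge K+1$, and satisfies $|\bar f|\le2K+2$. It can be chosen so that all derivatives of $\bar f$ and $\bar c$ of orders $1$ to $p+1$ are bounded by some $C_0$ independent of $K$ and $\sigma$. Define

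$$\varrho^p=(2+C_0/4)\,\epsilon_d,\qquad K=\lfloor\varrho^{-(p+1)}\rfloor,\qquad(f,c)(x)=\varrho^{p+1}(\bar f,\bar c)(x/\varrho).$$

For small $\epsilon_0$ these problems belong to the stated class. We work in the coordinates $(s,w)=x/\varrho$ and start from the feasible point $s=0$, $w=(\sqrt2,0,0)$. This excludes (1.3).

Since $\epsilon_p\le\varrho^{p+1}$, a point satisfying (1.2) has $|\bar c|\le1$. Hence $1\le\|w-\Gamma_\sigma(s)\|^2\le3$ and $\|\nabla_w\bar c\|\ge2$ there. Suppose that such a point has $|s|\le K$. For $(\lambda,y)\in V$, let $G=\|\lambda\nabla\bar f+y\nabla\bar c\|$. The $w$-component gives $|y|\le G/2$, and the $s$-component then gives $2\lambda\le G+C_0G/2$. Thus

$$1\le\lambda+|y|\le(1+C_0/4)G.$$

This yields $\omega\ge\varrho^p/(1+C_0/4)>\epsilon_d$, which contradicts (1.2). Every acceptable output therefore belongs to all the closed sets

$$S_k(\sigma)=\{(s,w)\mid|s|\ge k,\ \|w-\Gamma_\sigma(s)\|\le3\},\qquad0\le k<K.$$

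Let $\sigma^k$ be obtained from $\sigma$ by resampling $\sigma_{k+1},\dots,\sigma_K$ independently. The two problems coincide outside $S_k(\sigma)\cup S_k(\sigma^k)$. Let $X_l(\sigma)$ be the $l$th query made on problem $\sigma$.

If the run on $\sigma$ succeeds, there is a first $l$ for which $X_l(\sigma)$ lies in this union. The two runs agree up to and including that query. Hence $X_l(\sigma)\in S_k(\sigma^k)$ or $X_l(\sigma^k)\in S_k(\sigma)$. As $\sigma$ and $\sigma^k$ are exchangeable,

$$\frac12\le2\sum_{l=1}^{E'}\Pr\big[X_l(\sigma)\in S_k(\sigma^k)\big]. \tag{4.1}$$

Condition on $\sigma$, so that $X_l(\sigma)=(s,w)$ is fixed, and let $j=\min[\lfloor|s|\rfloor,K]$. The conditional probability of the event in (4.1) is zero for $k>j$. For $k\le j$, each of the three coordinates of $\Gamma_{\sigma^k}(s)$ contains a sum of $j-k$ fresh independent signs. The conditional probability is then at most $C(1+j-k)^{-3/2}$, and these bounds have a bounded sum over $k$. Summing (4.1) over $0\le k<K$ gives $K\le CE'$.

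*The second term.* Let $f=0$, let $c$ depend on a single variable $x$, and take $x_0=0$. Fix a smooth function $\phi$, supported in $[-1,1]$, that equals $1$ on $[-\frac12,\frac12]$. For independent random signs $\sigma_j$ and a constant $\gamma\le\frac16$, put $r_0=1$, $a_0=0$, and

$$r_j=\gamma r_{j-1}^{p+1},\qquad a_j=a_{j-1}+2\sigma_jr_j,\qquad I_j=[a_j-r_j,a_j+r_j].$$

Let $K$ now be the largest index with $r_K\ge2\epsilon_p$, so that $K\ge\log\log(4/\epsilon_p)/\log(p+1)-C$. Define

$$c(x)=x-\sum_{j=1}^K2\sigma_jr_j\,\phi\Big(\frac{x-a_{j-1}}{r_{j-1}}\Big).$$

The interval $I_j$ lies in the middle half of $I_{j-1}$. The derivatives of the $j$th summand therefore vanish outside $I_{j-1}\setminus I_j$, and those of orders $1$ to $p+1$ are bounded by $C\gamma$. Fix $\gamma$ so small that $|c'-1|\le\frac14$. The problem is then in the stated class, and (1.3) is impossible. Since $c(a_K)=0$, (1.2) forces $x\in I_K$.

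If $j$ is the largest index such that a query lies in $I_j$, the reply depends only on the first $\min[j+1,K]$ signs. Reveal these signs to the algorithm. When $k$ signs are known, the others remain uniform, and the $2^i$ possible positions of $I_{k+i}$ are disjoint. The next query thus lies in $I_{k+i}$ with probability at most $2^{-i}$, and so reveals at most two new signs in expectation. Success reveals all $K$ signs. Markov's inequality gives $K\le4E'$.

Averaging the two lower bounds and decreasing $\epsilon_0$ proves the theorem. $\square$

The first family uses the requirement $\|c(x)\|\le\|c(x_0)\|$ in (1.3), and it extends over a region whose diameter grows like $1/\epsilon_d$. It gives no lower bound for methods that may abandon a feasible start and report a worse infeasible point, nor for problems confined to a fixed bounded set.

## 5. Conclusions and perspectives

For a smooth problem of fixed dimensions with a semialgebraic convex set $\mathcal F$, and without any constraint qualification, primal accuracy adds only a doubly logarithmic term to the number of evaluations. The cost of dual accuracy is that of unconstrained minimization, up to a polylogarithmic factor. The factor $\epsilon_p^{-1/p}$ in earlier bounds therefore comes from short-step target following and is not intrinsic to the problem.

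Three questions remain. We do not know the least factor that can replace $\log^a(2/\epsilon_d)$ in (1.4). We have not shown that AS4 is needed. Nor have we determined whether the dimension-free bound of Theorem 3.8 is sharp when $\epsilon_p$ is much smaller than $\epsilon_d^{(p+1)/p}$.

These results concern evaluations only. The algorithms solve nonconvex model problems exactly, and the constants in Theorem 3.7 grow very quickly with the dimensions. They show how much information about $f$ and $c$ is required, and we do not propose them for practical computation.
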